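# One Fresh Name Suffices When Registers Are Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the fresh quantifier adds to μFHML, the fixpoint logic of Bandukara and Tzevelekos for Fresh Labelled Transition Systems (FLTSs). We work with finitely many tags and with formulas that contain no name constants. On FLTSs whose states hold at most $r$ names, we show that every sentence is equivalent to one that uses the fresh quantifier only once, in outermost position. If these systems start from the empty history, the quantifier can be dropped altogether, and so can the stronger freshness test of Eberhart and Klin. For a fixed sentence, each of the two steps (from test to quantifier, and from quantifier to neither) uses $O(r)$ nested variables. We prove that both bounds are optimal in the worst case, already on register automata, so neither step is possible without a bound on $r$. For the fresh quantifier the obstacle is positivity: from the empty history it can be eliminated on all FLTSs if inflationary fixpoints are allowed.

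## 1 Introduction

Many systems handle *names*: identifiers such as references, channels or session keys, which can be passed around and tested for equality. Register automata [11] model such systems by keeping finitely many names in store. Fresh-Register Automata (FRAs) [14] can also demand a name that has never occurred before. Bandukara and Tzevelekos [2] abstract from these to FLTSs, whose configurations consist of a state and the history of all names read. In an FLTS, a name can enter a state only by being read.

Logics for such systems have acquired freshness in a similar way. The μ-calculus with atoms of Klin and Łełyk [12] quantifies over all names, and it cannot express the following property.

$$\textit{Some infinite run never repeats a name.}\tag{\#Path}$$

Eberhart and Klin [6] therefore added a test $\#x$, which holds when $x$ is outside the history. The logic μFHML [2] has instead a quantifier $Иx$, which picks such a name. The test defines the quantifier [2, Remark 18]. Calling a formula *plain* if it uses neither, we obtain a chain

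$$\text{plain formulas}\ \subseteq\ \mu\mathrm{FHML}\ \subseteq\ \mu\mathrm{FHML}^{\#}.$$

We ask whether these inclusions are strict for systems that start with an empty history. The result of [12] does not settle this, because the states of its models may hold names that were never observed. In an FLTS, a plain formula can pick a name at the start and keep it fresh by never reading it. However, reading that name uses it up, and #Path needs infinitely many fresh names.

Call an FLTS *$r$-bounded* if each state holds at most $r$ names. Every fresh-orbit-finite FLTS of [2] is $r$-bounded for some $r$, but we do not assume orbit-finiteness. For finitely many tags and formulas without name constants, we prove the following.

- **One fresh name suffices.** On $r$-bounded FLTSs, every μFHML sentence is equivalent to some $Иz.\psi$ with $\psi$ plain (Theorem 10).
- **The chain collapses.** From the empty history, the three logics are equally expressive on $r$-bounded FLTSs. So is the fragment whose only quantifier is $И$ (Corollary 15).
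- **The cost is linear.** For a fixed sentence, each step down the chain uses $O(r)$ nested variables, and some sentences need $\Omega(r)$ (Theorems 17 and 18). Without a bound on $r$, both inclusions are therefore strict.
- **The obstacle is positivity.** From the empty history, $И$ can be eliminated on all FLTSs by means of inflationary fixpoints (Theorem 11).

#### Related work

The quantifier $И$ and its reading as "for cofinitely many names" are due to Gabbay and Pitts [8]. The parameterised recursion of μFHML follows Dam [4]. When states have bounded support and transitions ignore the history, it is folklore that $И$ can be replaced by a counting threshold. Example 5 shows that this fails for FLTSs.

The closest works are [2, 6, 12]. The logic of [6] is interpreted on Kripke models, and we study its test in the form transferred to FLTSs in [2]. Both [2] and [6] represent a history by boundedly many names for the purpose of model checking. Section 4 adapts that idea to a formula, which cannot inspect the registers. Calvanese et al. [3] compare forms of quantification in first-order μ-calculi through the bisimulations they induce. A linear-time μ-calculus based on name allocation is studied in [10].

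Inflationary and least fixpoints are equally expressive over first-order logic on finite structures [9], but not over modal logic [5]. Our main lower bound uses a one-sided game argument, in the spirit of the separation of monotone from positive formulas [1, 13]. It also summarises strategies by exits and ranks, as is done for pushdown games [15].

## 2 Fresh labelled transition systems and their logics

We use the usual terminology of nominal sets [8] over a countably infinite set $\mathbb A$ of names. The least support of $s$ is $\mathrm{supp}(s)$, and $(a\ b)$ is the transposition of $a$ and $b$. Fix a finite set $\Sigma$ of tags with arities. A *label* is a pair $(t,\vec a)$ of a tag and a tuple of names of the right length.

**Definition 1** ([2]). An *FLTS* has a nominal set of states. Its *configurations* are the pairs $(s,H)$ of a state and a finite *history* $H\supseteq\mathrm{supp}(s)$. It has an equivariant labelled transition relation on configurations, such that $(s,H)\xrightarrow{\ell}(s',H')$ implies

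$$\mathrm{supp}(s')\subseteq\mathrm{supp}(s)\cup\mathrm{supp}(\ell)\qquad\text{and}\qquad H'=H\cup\mathrm{supp}(\ell).$$

The FLTS is *$r$-bounded* if $|\mathrm{supp}(s)|\le r$ for all states $s$. A configuration is *initial* if $H=\emptyset$.

**Remark 2.** The fresh-support condition of [2] follows from equivariance, since the permutations it mentions fix $(s,H)$. It does not prevent transitions from depending arbitrarily on $|H|$. Histories therefore cannot be truncated in this generality, and we do not use the history-bounded games of [2].

An *$r$-FRA* has finitely many control states and $r$ registers holding distinct names. Each control state specifies which registers are filled. A transition reads one name, which is required to be either

- the content of a given register, or
- *locally fresh*, that is, in no register, or
- *globally fresh*, that is, outside the history.

In the last two cases the name is stored in a given register. Registers not used by the target state are then emptied. This generates an $r$-bounded FLTS. An *$r$-register automaton* is an $r$-FRA without globally fresh transitions.

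**Definition 3.** The formulas of $\mu\mathrm{FHML}^\#$ are

$$\phi::= x=y\mid \#x\mid\neg\phi\mid\phi\vee\phi\mid\textstyle\bigvee_x\phi\mid Иx.\phi\mid\langle t,\vec u\rangle\phi\mid X(\vec u)\mid(\mu X(\vec x).\phi)(\vec u).$$

Here $x,y,\vec x,\vec u$ are value variables, and a recursion variable $X$ occurs only positively under its binder. The logic μFHML omits $\#$. A μFHML formula is *plain* if it omits $И$, and *fresh-only* if it omits $\bigvee_x$. A formula is *closed* if it has no free recursion variables, and a *sentence* if it has no free variables at all.

Formulas are evaluated at a configuration $c=(s,H)$, under a finite valuation $\gamma$ of value variables and an assignment $\xi$ of recursion variables. Each $\xi(X)$ maps tuples of names to sets of configurations, and we usually leave $\xi$ implicit. The test $\#x$ holds if $\gamma(x)\notin H$. Quantifiers are interpreted through the *witness set*

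$$W_x(\psi,c,\gamma)=\{a\in\mathbb A\mid c,\gamma[x\mapsto a]\models\psi\}.$$

The formula $\bigvee_x\psi$ holds if this set is nonempty, and $Иx.\psi$ holds if it is cofinite. The remaining clauses are standard. Satisfaction is equivariant, which has the following consequence.

**Lemma 4.** *Let $\xi$ be equivariant, and let $V$ be the set of values of the free variables of $\psi$ other than $x$. Then $W_x(\psi,(s,H),\gamma)$ contains all or none of $H\setminus(\mathrm{supp}(s)\cup V)$. It also contains all or none of $\mathbb A\setminus(H\cup V)$.*

*Proof.* A transposition within either set fixes $(s,H)$ and every name in $V$. ∎

Our clause for $И$ is thus the "some/any fresh name" semantics of [2, Lemma 17], and $И$ is self-dual. Using the duals $\wedge$, $\bigwedge_x$, $[t,\vec u]$ and $\nu$, every sentence can be made *negation-free*, meaning that only equalities and tests are negated. The *bounding depth* $\|\phi\|$ is the largest number of value variables bound along a branch of the syntax tree, counting fixpoint parameters [2, Definition 19].

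A formula is *tight* if the free value variables of each fixpoint body are among its parameters. Any formula can be made tight by passing further parameters, starting from the outermost fixpoints. In a tight formula evaluated under an equivariant assignment, all fixpoint approximants are equivariant.

**Example 5.** Take a single unary tag and omit it from the notation. At initial configurations, #Path is expressed by $\nu X.Иx.\langle x\rangle X$. Neither obvious threshold can replace $И$ here, even on one-state, $0$-bounded systems.

- A system that accepts exactly the names outside its history satisfies #Path. The formula becomes false if $И$ is read as "for all but at most $M$ names".
- Consider a system that behaves in this way while $|H|\le M$, and afterwards accepts exactly the names in $H$. It fails #Path, but the formula becomes true if $И$ is read as "for more than $M$ names".

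## 3 Eliminating the fresh quantifier

We keep one fresh name $z$ as a probe, and test other names by comparing their future behaviour with that of $z$. The comparison can use only finitely many formulas, so an old name may pass it. We show that either the test rejects all but boundedly many old names, or the difference between old and fresh names no longer matters.

**Definition 6.** A *quantifier* $Q$ on an FLTS assigns to each configuration $c$ an upward-closed family $Q(c)$ of subsets of $\mathbb A$. The formula $Qx.\psi$ holds at $c,\gamma$ if $W_x(\psi,c,\gamma)\in Q(c)$.

A *marked formula* is a negation-free μFHML formula in which each $И$ is marked $-$ or $+$. It is evaluated relative to a pair of quantifiers $Q^-\subseteq Q^+$. We write $\phi^-$ and $\phi^+$ for the two uniform markings of $\phi$.

Marked formulas are monotone in the quantifier used at each occurrence. The next lemma reduces the equivalence of $\phi^-$ and $\phi^+$ to finitely many one-step conditions, whatever the alternation of fixpoints. We write $\equiv_B$ for equivalence at all configurations in $B$, under all valuations.

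**Lemma 7.** *From a closed negation-free μFHML formula $\phi$ one can compute a finite set $\Delta(\phi)$ of pairs $(x,\delta)$, with $\delta$ closed and marked, that has the following property. Take any FLTS, any $Q^-\subseteq Q^+$, and any set $B$ of configurations closed under successors. If $И^-x.\delta\equiv_B И^+x.\delta$ for all $(x,\delta)\in\Delta(\phi)$, then $\phi^-\equiv_B\phi^+$.*

*Proof.* Consider more generally a formula $\psi$ and a capture-avoiding substitution $\theta$ of closed marked fixpoint expressions for its free recursion variables. Define $\Delta(\psi,\theta)$ by recursion on $\psi$.

- For equalities, inequalities and $X(\vec u)$ it is empty.
- For $Иx.\chi$ it is $\Delta(\chi,\theta)\cup\{(x,\chi^-\theta)\}$.
- For $(\mu X(\vec x).\chi)(\vec u)$ it is $\Delta(\chi,\theta[X\mapsto\mu X(\vec x).\chi^-\theta])$.
- For $(\nu X(\vec x).\chi)(\vec u)$ it is $\Delta(\chi,\theta[X\mapsto\nu X(\vec x).\chi^+\theta])$.
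- Otherwise it is the union over the immediate subformulas.

Let $\Delta(\phi)=\Delta(\phi,\emptyset)$. Since $B$ is closed under successors, we may discard all other configurations. Assuming the hypothesis for $\Delta(\psi,\theta)$, we show $\psi^-\theta\equiv_B\psi^+\theta$ by induction on $\psi$.

In the atomic cases the two formulas are identical. Boolean connectives, modalities and ordinary quantifiers preserve equivalence. For $Иx.\chi$, the hypothesis and then the induction hypothesis give

$$И^-x.\chi^-\theta\ \equiv_B\ И^+x.\chi^-\theta\ \equiv_B\ И^+x.\chi^+\theta.$$

For a fixpoint with body $\chi$, fix the outer valuation and let $F^-\le F^+$ be the operators defined by $\chi^-\theta$ and $\chi^+\theta$. In the $\mu$ case, the induction hypothesis says that they agree at $f=\mathrm{lfp}\,F^-$. Hence $F^+(f)=f$, and so $\mathrm{lfp}\,F^+\le\mathrm{lfp}\,F^-$. In the $\nu$ case they agree at $\mathrm{gfp}\,F^+$, and so $\mathrm{gfp}\,F^+\le\mathrm{gfp}\,F^-$. The converse inequalities follow from $F^-\le F^+$. ∎

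Now fix a tight negation-free μFHML sentence $\phi$. Writing $\bar\delta$ for $\delta$ with its marks erased, put

$$\Delta_1=\Delta(\phi),\qquad\Delta_2=\bigcup_{(x,\delta)\in\Delta_1}\Delta(Иx.\bar\delta).$$

Let $k$ bound the arities of the tags and the numbers of free variables of the formulas in $\Delta_1\cup\Delta_2$. None of this depends on $r$. Fix an $r$-bounded FLTS and set $M=r+k$. We use three quantifiers

$$\mathsf{Most}\subseteq\mathsf{Cof}\subseteq\mathsf{Many},$$

meaning "all but at most $M$", "cofinitely many" and "more than $M$". Both $\mathsf{Most}$ and $\mathsf{Many}$ are positively definable with $M+1$ ordinary quantifiers. Let $\delta^\circ$ be the plain formula obtained from $\delta$ by reading $И^-$ as $\mathsf{Most}$ and $И^+$ as $\mathsf{Many}$.

Call a configuration $c$ *revealing* if, for some $(x,\delta)\in\Delta_2$ and some $\gamma$, both $W_x(\delta^\circ,c,\gamma)$ and its complement have more than $M$ elements. Call $c$ *blind* if no revealing configuration is reachable from it in zero or more steps.

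Our test is the following plain formula. We rename variables so that each pair in $\Delta_2$ has first component $x$, and let $\vec y$ list the other free variables of $\delta$.

$$\tau(x,z)=\nu Y.\Big(\bigwedge_{(x,\delta)\in\Delta_2}\ \bigwedge_{\vec y\text{ avoiding }x,z}\big(\delta^\circ(x,\vec y)\leftrightarrow\delta^\circ(z,\vec y)\big)\ \wedge\ \bigwedge_{t\in\Sigma}\ \bigwedge_{\vec u\text{ avoiding }x,z}[t,\vec u]Y\Big).$$

It says that no $\delta^\circ$ separates $x$ from $z$ after any run that reads neither. For $c=(s,H)$, let $T(c)$ be the set of names $a$ such that $c\models\tau(a,b)$ for $b\notin H\cup\{a\}$. By Lemma 4 the choice of $b$ is irrelevant. The map $T$ is equivariant.

**Lemma 8.** *Let $c=(s,H)$. Then $\mathbb A\setminus H\subseteq T(c)$. If $c$ is not blind, then $|T(c)\cap H|\le M$.*

*Proof.* Two names $a,b\notin H$ stay outside the history along any run that avoids them. The transposition $(a\ b)$ then fixes the configuration reached, as well as all parameters avoiding $a,b$. This gives the first claim.

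For the second, we may assume $|H|>M$. We show that $T(c)\cap H\subseteq\mathrm{supp}(s)$. Let $a\in H\setminus\mathrm{supp}(s)$, and take a run

$$c=c_0\xrightarrow{\ell_1}c_1\cdots\xrightarrow{\ell_n}c_n,\qquad c_i=(s_i,H_i),$$

with $c_n$ revealing.

We first make this run avoid $a$. Suppose that $\ell_{i+1}$ is the first label containing $a$. Names enter states only by being read, so $a\in H_i\setminus\mathrm{supp}(s_i)$. Since $|H_i|>r+k$, there is a name $a'\in H_i$ outside $\mathrm{supp}(s_i)\cup\mathrm{supp}(\ell_{i+1})$. The transposition $(a\ a')$ fixes $c_i$, so we can apply it to the remainder of the run. The first $i+1$ labels now avoid $a$, and the last configuration is still revealing. Repeating this at most $n$ times removes $a$ from all labels.

Thus $a\in H_n\setminus\mathrm{supp}(s_n)$. Let $W=W_x(\delta^\circ,c_n,\gamma)$ show that $c_n$ is revealing, and let $V$ be the set of values of $\vec y$. We can assume $a\notin V$. Otherwise, apply to $\gamma$ a transposition of $a$ with a name in $H_n\setminus(\mathrm{supp}(s_n)\cup V)$, which fixes $c_n$.

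The set $\mathrm{supp}(s_n)\cup V$ has at most $M$ elements, so both $W$ and its complement contain names outside it. By Lemma 4, $W$ contains one of the sets

$$H_n\setminus(\mathrm{supp}(s_n)\cup V),\qquad\mathbb A\setminus(H_n\cup V)$$

and is disjoint from the other. The first set contains $a$. Take $b$ in the second. Both the run and $V$ avoid $a$ and $b$, and $\delta^\circ$ separates $a$ from $b$ at $c_n$. Hence $c\not\models\tau(a,b)$. ∎

Define an equivariant quantifier by

$$Q^*(c)=\{W\subseteq\mathbb A\mid |W\cap T(c)|>2M\}.$$

Since $T(c)$ is cofinite, $\mathsf{Cof}\subseteq Q^*\subseteq\mathsf{Many}$. Let $\psi^*$ denote $\psi$ with every $И$ read as $Q^*$.

**Lemma 9.** *The sentences $\phi$ and $\phi^*$ agree at all configurations.*

*Proof.* We apply Lemma 7 to $\phi$, the pair $(\mathsf{Cof},Q^*)$ and the set of all configurations. Let $(x,\delta)\in\Delta_1$. We must show that $И^-x.\delta$ and $И^+x.\delta$, evaluated relative to this pair, agree at every $c=(s,H)$.

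Suppose that $c$ is not blind, and let $W$ be the witness set of $\delta$. If $W$ is cofinite, both formulas hold. Otherwise Lemma 4, whose proof uses only equivariance, shows that $W$ has at most $k$ elements outside $H$. By Lemma 8, $|W\cap T(c)|\le M+k\le2M$, so both formulas fail.

The set $B$ of blind configurations is closed under successors. On $B$, the quantifiers $\mathsf{Most}$ and $\mathsf{Many}$ agree on the witness sets of all $\varepsilon^\circ$ with $(y,\varepsilon)\in\Delta_2$. We can therefore apply Lemma 7 to $Иx.\bar\delta$, the pair $(\mathsf{Most},\mathsf{Many})$ and $B$. It shows that reading every $И$ in $Иx.\bar\delta$ as $\mathsf{Most}$ is equivalent on $B$ to reading every $И$ as $\mathsf{Many}$. Our two formulas lie between these readings, so they agree on $B$. ∎

**Theorem 10.** *Given a μFHML sentence $\phi$ and $r\in\mathbb N$, one can compute a closed plain formula $\phi_r(z)$ with the following property. For every configuration $c=(s,H)$ of every $r$-bounded FLTS and every $b\notin H$,*

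$$c\models\phi\iff c\models\phi_r(b).$$

*On these systems, $\phi$ is thus equivalent to $Иz.\phi_r$ at all configurations, and to $\bigvee_z\phi_r$ at initial ones. For fixed $\phi$ and $\Sigma$, we have $\|\phi_r\|=O(r)$.*

The formula $\phi_r$ restricts every quantifier of $\phi$ to names other than $z$, which keeps $z$ fresh. It expresses $Q^*$ by means of $\tau(x,z)$. The verification is in Appendix A.

The bound $r$ can be dropped if we give up positivity. The *inflationary fixpoint* $\mathrm{ifp}\,X(\vec x).\psi$ is defined for an arbitrary body, with operator $F$. It is the limit of the stages $f_0=\bot$ and $f_{\alpha+1}=f_\alpha\sqcup F(f_\alpha)$, with unions at limit ordinals.

**Theorem 11.** *Every μFHML sentence is equivalent, at the initial configurations of all FLTSs, to a plain sentence with inflationary fixpoints.*

The proof is in Appendix A. The following example shows how it works.

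**Example 12.** With $\mathrm{dfp}$ the dual of $\mathrm{ifp}$, the property #Path is expressed at initial configurations by

$$\bigvee_z\Big(\mathrm{dfp}\,X(z).\bigvee_{y\ne z}\Big(\langle z\rangle X(y)\wedge\bigwedge_{x\ne y,z}\big(\langle x\rangle X(y)\to\langle x\rangle X(z)\big)\Big)\Big)(z).$$

The formula spends the probe $z$ and picks a replacement $y$. It then checks that using $y$ makes nothing true that would be false using $z$. That check contains a negative occurrence of $X$.

## 4 Eliminating the freshness test

To eliminate $\#$, we carry lists of old names as fixpoint parameters and restrict ordinary quantifiers to these lists. A list is adequate if it contains the names held by the state, but a formula cannot check this. We therefore use two lists, one for $\bigvee$ and one for $\bigwedge$. Each side maintains its own list, and only that side can suffer if it maintains the list badly.

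Let $\phi$ be a tight negation-free sentence of $\mu\mathrm{FHML}^\#$. Let $k$ bound the number of free value variables in its subformulas, and set $n=r+k+1$. Take new $n$-tuples of variables $\vec d,\vec e$ for the lists, and a new variable $z$ whose value marks unused entries.

We write $x\in\vec w$ for $\bigvee_i x=w_i$. A quantifier with subscript $x\in\vec w$ abbreviates a finite disjunction or conjunction of substitution instances, and likewise for tuples. For a subformula with free value variables $\vec v$, define

$$\begin{aligned}
\lceil\#x\rceil&=x\notin\vec d\vec e,\qquad\qquad\lceil\neg\#x\rceil=x\in\vec d\vec e,\\
\lceil\textstyle\bigvee_x\chi\rceil&=(Иx.\lceil\chi\rceil)\vee\textstyle\bigvee_{x\in\vec v\vec d}\,(x\ne z\wedge\lceil\chi\rceil),\\
\lceil\textstyle\bigwedge_x\chi\rceil&=(Иx.\lceil\chi\rceil)\wedge\textstyle\bigwedge_{x\in\vec v\vec e}\,(x=z\vee\lceil\chi\rceil),\\
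\lceil\bigcirc\chi\rceil&=\bigcirc\textstyle\bigvee_{\vec d'\in\vec d\vec uz}\Big(\mathsf{keep}(\vec d,\vec d')\wedge\bigwedge_{\vec e'\in\vec e\vec uz}\big(\mathsf{keep}(\vec e,\vec e')\to\lceil\chi\rceil\{\vec d'\vec e'/\vec d\vec e\}\big)\Big).
\end{aligned}$$

Here $\bigcirc$ is $\langle t,\vec u\rangle$ or $[t,\vec u]$, and

$$\mathsf{keep}(\vec d,\vec d')=\textstyle\bigwedge_{v\in\vec v}\,(v\in\vec d\vec u\to v\in\vec d').$$

Every recursion variable and fixpoint receives $\vec d,\vec e$ as extra parameters. The translation commutes with the other constructs. Its output is fresh-only.

Consider a configuration $(s,H)$ and a valuation $\gamma$ of $\vec v,\vec d,\vec e,z$. Let $V$ be the set of values of $\vec v$. Let $D$ and $E$ be the sets of values of $\vec d$ and $\vec e$, with $\gamma(z)$ removed. Call $\gamma$ *admissible* if

$$\gamma(z)\notin H\cup V\qquad\text{and}\qquad V\cap H\subseteq D\cup E\subseteq H.$$

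Call $D$ *full* if $\mathrm{supp}(s)\subseteq D$ and $|D|=\min(n,|H|)$, and similarly for $E$.

**Lemma 13.** *On an $r$-bounded FLTS, consider the following statement about a subformula $\psi$ of $\phi$.*

> *For every configuration and admissible valuation, $\psi$ implies $\lceil\psi\rceil$ if $D$ is full, and $\lceil\psi\rceil$ implies $\psi$ if $E$ is full.*

*Suppose that $\psi$ is evaluated under an equivariant assignment, and that the statement holds for all atoms $X(\vec u)$ with $X$ free in $\psi$. Then it holds for $\psi$.*

The proof is in Appendix B.

**Theorem 14.** *Given a sentence $\phi$ of $\mu\mathrm{FHML}^\#$ and $r\in\mathbb N$, one can compute a fresh-only sentence equivalent to $\phi$ at the initial configurations of all $r$-bounded FLTSs. For fixed $\phi$, its bounding depth is $O(r)$.*

*Proof.* Take $Иz.\lceil\phi\rceil$, with $z$ substituted for every entry of $\vec d$ and $\vec e$. At an initial configuration, every value of $z$ gives an admissible valuation, and both lists are empty and full. Lemma 13 gives the equivalence. Each fixpoint gains $2n$ parameters, which gives the bound. ∎

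Together with Theorem 10, this yields the collapse.

**Corollary 15.** *For each $r$, plain sentences, fresh-only sentences, μFHML and $\mu\mathrm{FHML}^\#$ are effectively equally expressive at initial configurations of $r$-bounded FLTSs.*

## 5 Parity games and lower bounds

We now show that the dependence on $r$ in Theorems 10 and 14 is optimal. Throughout this section there is a single unary tag.

We use the standard evaluation game [7, 12], given for μFHML in [2, Section 4], and write it with explicit valuations. For a negation-free sentence $\phi$, a position is a triple $(c,\psi,\gamma)$. Here $\psi$ is a subformula occurrence, and $\gamma$ assigns names to the at most $\|\phi\|$ variables whose binders enclose it.

Defender moves at $\vee$, $\bigvee$ and diamonds, and Attacker at their duals. At $И$, a name outside the history and the valuation is chosen. Fixpoints are unfolded, and (in)equalities end the play according to their truth. A player who cannot move loses. Each position has a rank that depends only on $\psi$, and Defender wins an infinite play if the highest rank seen infinitely often is even. Then $c\models\phi$ iff Defender has a winning strategy from $(c,\phi,\emptyset)$.

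The usual route to undefinability is to find two systems that differ on the property but cannot be told apart with $k$ variables. Example 12 closes this route for #Path, since its stages unfold to infinitary formulas with three variables. We instead transfer a strategy in one direction, between automata that depend on the formula.

Fix $k$. A *round* is a deterministic component with $4k+2$ registers, which start empty.

1. In its *loading phase*, it reads and stores $3k+1$ distinct names, called the *pool* $P$.
2. In its *test phase*, it reads any $k+1$ pairwise distinct names. To enforce distinctness, it records in its control state which pool names it has read, and stores the other names.

The last transition empties all registers. The round is *clean* if the test phase read no pool name, and *dirty* otherwise.

Consider the game of a plain negation-free sentence of bounding depth at most $k$, played on automata built from rounds. Histories affect neither the formula nor the automata, so we omit them. The *type* of a position consists of its subformula and the equality pattern of its valuation. There are finitely many types. When the registers are empty, two positions with the same control state and type differ by a permutation.

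**Lemma 16.** *Start two plays from the same position at the beginning of a test phase. Until the phase ends, each move in either play can be answered in the other, preserving the type. If the phase ends, it ends in both plays at once, and at least one of the two rounds is dirty.*

*Proof.* Let $K$ be the range of the starting valuation, so $|K|\le k$. At any time, let $N$ consist of $K$, the names read in this phase by the first play, and the range of its current valuation. We maintain an injection $f:N\to\mathbb A$ that maps the valuation and the names read in the first play to those of the second. We require that $f$ fix $K$ pointwise and that

$$a\in P\iff f(a)\notin P\qquad\text{for }a\in N\setminus K.$$

Before the phase ends, $|N|\le3k<|P|$. So there are both pool names and non-pool names outside $N$, and also outside $f(N)$. If a quantifier move picks a name already covered by $f$, we answer according to $f$. Otherwise we answer with an uncovered name of the opposite kind, and extend $f$.

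A name is enabled exactly when it has not yet been read in this phase, so modal moves correspond under $f$. All other moves are copied, and $f$ is restricted when variables go out of scope.

At the end, one of the $k+1$ distinct names read in the first play lies outside $K$. Either it or its image belongs to $P$. ∎

**Theorem 17.** *No plain sentence of bounding depth at most $k$ is equivalent to $\nu X.Иx.\langle x\rangle X$ at the initial configurations of all deterministic $(4k+2)$-register automata.*

*Proof.* Let $\mathcal A_n$ have *nodes* $n,\dots,0$ and start at node $n$. Node $0$ has no transitions. Node $i>0$ begins a round, which leads to node $i-1$ if clean, and *restarts* at node $n$ if dirty. For $d<n$, let $\mathcal B_{n,d}$ be the same automaton with the two exits of the round at node $d+1$ exchanged.

A run that never repeats a name has only clean rounds. In $\mathcal A_n$ such a run is finite. In $\mathcal B_{n,d}$ a run of globally fresh names cycles through $n,\dots,d+1$ forever. So $\mathcal B_{n,d}$ satisfies #Path and $\mathcal A_n$ does not.

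Suppose that a plain negation-free sentence $\phi$ with $\|\phi\|\le k$ defines the complement of #Path on these automata. We obtain a contradiction by finding $d<n$ such that Defender wins the game of $\phi$ on $\mathcal B_{n,d}$.

*Profiles.* Consider a play of $\mathcal A_n$ from node $i$, stopped at its first restart. Its *outcome* consists of the type reached by the restart and the highest rank seen before it. Let $\Pi_i$ be the set of pairs $(\kappa,O)$, of a type and a set of outcomes, with the following property. From node $i$ and type $\kappa$, Defender can ensure that the play either restarts with an outcome in $O$, or never restarts and is won by her.

The set $\Pi_i$ does not depend on $n\ge i$, and it has finitely many possible values. Choose $d<n$ with $\Pi_d=\Pi_n$. Let $\Theta$ be a winning strategy for Defender on $\mathcal A_n$.

*The strategy.* While playing on $\mathcal B_{n,d}$, Defender builds a *shadow* play on $\mathcal A_n$ that is consistent with $\Theta$. The two plays are cut into corresponding segments with equal highest ranks. At the start of a segment they have the same type, the shadow is at node $n$, and the real play is at node $n$ or node $d$.

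If the real play is at node $n$, Defender transfers moves between the two plays until the shadow restarts. Where the automata coincide, she uses a permutation. In the test phase of node $d+1$ she uses Lemma 16, which leaves three possible endings of that round.

| Shadow round | Real round | Shadow goes to | Real play goes to |
|---|---|---|---|
| clean | dirty | $d$ | $d$ |
| dirty | clean | $n$ | $n$ |
| dirty | dirty | $n$ | $d$ |

In the first case the types are equal, so she continues with a new permutation. In the other two cases the segment ends and the invariant holds. A restart from any other round occurs in both plays and also ends the segment.

If a segment starts with the real play at node $d$, let $\kappa$ be the common type. Let $O$ be the set of outcomes of all continuations of the shadow that are consistent with $\Theta$. Since $\Theta$ is winning, $(\kappa,O)\in\Pi_n=\Pi_d$. From node $d$ up to the next restart the automata coincide, so Defender can follow a strategy witnessing $(\kappa,O)\in\Pi_d$. If the real play never restarts, she wins. Otherwise its outcome lies in $O$, and she extends the shadow by a $\Theta$-consistent segment with that outcome. Both plays are then at node $n$ with the same type.

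*Correctness.* If there are infinitely many segments, the two plays have the same highest rank occurring infinitely often, so Defender wins. Otherwise the last segment is never completed. If it is of the first kind, it matches a final part of a $\Theta$-consistent play, subformula by subformula, so she wins. If it is of the second kind, she wins by the definition of $\Pi_d$. ∎

For the freshness test a direct argument is enough. The following sentence says that some reachable configuration enables exactly the names in its history:

$$\phi_\#=\mu X.\Big(\textstyle\bigwedge_x(\#x\leftrightarrow[x]\bot)\vee\bigvee_x\langle x\rangle X\Big).$$

**Theorem 18.** *No μFHML sentence of bounding depth at most $k$ is equivalent to $\phi_\#$ at the initial configurations of all $(k+1)$-register automata.*

*Proof.* Let $\mathcal C$ read and store $k+1$ distinct names. With the last of these transitions it moves nondeterministically to one of $p_0,\dots,p_{k+1}$. State $p_0$ keeps all registers, and $p_i$ for $i>0$ empties register $i$. From each $p_i$, any name still stored can be read, leading to a state with no transitions. Let $\mathcal C'$ be $\mathcal C$ without $p_0$. Then $\mathcal C$ satisfies $\phi_\#$ and $\mathcal C'$ does not.

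For a negation-free sentence of bounding depth at most $k$, we match the moves of the two games in both directions, preserving the subformula and the equality pattern. The games then have the same winner.

Moves are copied unless the play on $\mathcal C$ enters $p_0$. That move is answered by entering some $p_i$ such that the content of register $i$ is not in the range of the valuation. From then on, we also maintain that the same variables hold enabled names on both sides.

Each side enables at least $k$ names and disables infinitely many. At most $k-1$ variables are assigned before a quantifier move, so ordinary quantifier moves can be matched. A move at $И$ picks a new disabled name on both sides. Modal moves are matched by the invariant, and after them only the equality pattern matters. ∎

**Corollary 19.** *At initial configurations of register automata with no bound on the number of registers, μFHML is strictly more expressive than its plain fragment and strictly less expressive than $\mu\mathrm{FHML}^\#$.*

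## 6 Conclusion

From the empty history and under a register bound, neither the fresh quantifier nor the freshness test defines any new property. What they provide is independence from that bound. A fixed sentence using them can do the work of sentences whose bounding depth must grow linearly with the number of registers. This matters for verification, as bounding depth appears in the exponent of the model-checking bound of [2].

We have not optimised the length of the translated formulas, and the exact gap in succinctness remains to be determined. It would also be interesting to know whether one can decide if a given μFHML sentence has a single plain equivalent that works for all $r$.

## References

1. M. Ajtai and Y. Gurevich. Monotone versus positive. *J. ACM* 34(4), 1987.
2. M. H. Bandukara and N. Tzevelekos. A logic for fresh labelled transition systems. *CSL 2026*, LIPIcs 363, article 23. Our references are to the June 2025 version, arXiv:2506.14538.
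3. D. Calvanese, G. De Giacomo, M. Montali and F. Patrizi. First-order μ-calculus over generic transition systems and applications to the situation calculus. *Inf. Comput.* 259, 2018.
4. M. Dam. Proof systems for π-calculus logics. In *Logic for Concurrency and Synchronisation*, Kluwer, 2003.
5. A. Dawar, E. Grädel and S. Kreutzer. Inflationary fixed points in modal logic. *ACM Trans. Comput. Log.* 5(2), 2004.
6. C. Eberhart and B. Klin. History-dependent nominal μ-calculus. *LICS 2019*.
7. E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS 1991*.
8. M. J. Gabbay and A. M. Pitts. A new approach to abstract syntax with variable binding. *Formal Aspects Comput.* 13, 2002.
9. Y. Gurevich and S. Shelah. Fixed-point extensions of first-order logic. *Ann. Pure Appl. Logic* 32, 1986.
10. D. Hausmann, S. Milius and L. Schröder. A linear-time nominal μ-calculus with name allocation. *MFCS 2021*.
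11. M. Kaminski and N. Francez. Finite-memory automata. *Theor. Comput. Sci.* 134(2), 1994.
12. B. Klin and M. Łełyk. Scalar and vectorial μ-calculus with atoms. *Log. Methods Comput. Sci.* 15(4), 2019.
13. A. P. Stolboushkin. Finitely monotone properties. *LICS 1995*.
14. N. Tzevelekos. Fresh-register automata. *POPL 2011*.
15. I. Walukiewicz. Pushdown processes: games and model-checking. *Inf. Comput.* 164(2), 2001.

## A Proofs from Section 3

### A.1 Proof of Theorem 10

Assume that $\phi$ is tight and negation-free, and let $z$ be a new variable. For each subformula $\psi$, define a plain formula $\psi'$ by

$$\begin{aligned}
(\textstyle\bigvee_x\chi)'&=\textstyle\bigvee_x(x\ne z\wedge\chi'),\\
(\textstyle\bigwedge_x\chi)'&=\textstyle\bigwedge_x(x=z\vee\chi'),\\
(Иx.\chi)'&=\textstyle\bigvee_{x_0,\dots,x_{2M}}\Big(\bigwedge_{i<j}x_i\ne x_j\wedge\bigwedge_i\big(x_i\ne z\wedge\tau(x_i,z)\wedge\chi'\{x_i/x\}\big)\Big).
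\end{aligned}$$

The translation commutes with the other constructs. Since $\tau$ is closed, recursion variables remain positive. Put $\phi_r=\phi'$.

Fix a value $b$ for $z$. Call $(c,\gamma)$ *$b$-free* if $b$ is neither in the history of $c$ nor the value of a variable other than $z$. We claim that $\psi^*$ and $\psi'$ agree at all $b$-free pairs. Here $\psi^*$ is evaluated under an equivariant assignment, and $\psi'$ under any assignment that agrees with it on $b$-free configurations and arguments. We use induction on $\psi$.

Atoms and Boolean connectives are immediate. At a $b$-free pair, the label of a modality avoids $b$, so all its successors are $b$-free.

For a quantifier with body $\chi$, let $W=W_x(\chi^*,c,\gamma)$. By induction, the three translated formulas say respectively that

$$W\setminus\{b\}\ne\emptyset,\qquad W\cup\{b\}=\mathbb A,\qquad|(W\cap T(c))\setminus\{b\}|>2M.$$

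By Lemma 4, $W$ is cofinite if $b\in W$ and finite otherwise. Moreover $T(c)$ is cofinite. The three conditions are therefore equivalent to $W\ne\emptyset$, $W=\mathbb A$ and $W\in Q^*(c)$, as required.

For a fixpoint, the approximants on the starred side are equivariant, by tightness and the equivariance of $Q^*$. By transfinite induction, corresponding approximants agree on $b$-free configurations and arguments. The successor step is the induction hypothesis for the body, and agreement is preserved by unions and intersections. This proves the claim.

Together with Lemma 9, the claim gives the stated equivalence. For fixed $\phi$ and $\Sigma$, the sets $\Delta_1,\Delta_2$ and the number $k$ are fixed, so $M=O(r)$. Each $\delta^\circ$ therefore has bounding depth $O(r)$, and so do $\tau$ and $\phi_r$. ∎

### A.2 Proof of Theorem 11

Let $\phi$ be tight and written in the primitive syntax of Definition 3. With new variables $z$ and $y$, define

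$$\begin{aligned}
X(\vec u)^\dagger&=X(\vec u,z),\\
\big((\mu X(\vec x).\chi)(\vec u)\big)^\dagger&=(\mathrm{ifp}\,X(\vec x,z).\chi^\dagger)(\vec u,z),\\
(\textstyle\bigvee_x\chi)^\dagger&=\textstyle\bigvee_x(x\ne z\wedge\chi^\dagger),\\
(Иx.\chi)^\dagger&=\textstyle\bigvee_{y\ne z}\Big(R(z,y)\wedge\bigwedge_{x\ne y,z}\big(R(x,y)\to R(x,z)\big)\Big).
\end{aligned}$$

Here $R(u,v)$ is $\chi^\dagger$ with $u,v$ substituted simultaneously for $x,z$, avoiding capture. The translation commutes with the other constructs.

We claim that $\psi$ and $\psi^\dagger$ agree at every $b$-free pair when $z$ has value $b$, for all $b$. We assume that both assignments are equivariant and satisfy the claim for atoms $X(\vec u)$.

Atoms, Boolean connectives, modalities and $\bigvee_x$ are handled as in A.1. For fixpoints, the approximants of a least fixpoint increase, so they are also its inflationary stages. By tightness, the stages on both sides are equivariant. The claim then passes from stage to stage by transfinite induction.

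It remains to treat $Иx.\chi$ at a $b$-free pair $((s,H),\gamma)$. Let $K$ consist of $H$ and the values of the variables other than $z$. The relation on names defined by $R$ is invariant under permutations that fix $K$ pointwise. By induction and Lemma 4,

$$R(a,a')\iff(s,H),\gamma\models Иx.\chi\qquad\text{for all distinct }a,a'\notin K.\tag{1}$$

Suppose that $Иx.\chi$ holds, and choose $b'\notin K\cup\{b\}$. Then $R(b,b')$ holds by (1). For every $a\ne b,b'$, the transposition $(b\ b')$ shows that $R(a,b')$ implies $R(a,b)$. So the translated formula holds with $y=b'$.

Conversely, suppose that the translated formula holds with $y=b'$, where $b'\ne b$ need not be fresh. Choose $a\notin K\cup\{b,b'\}$. Applying $(a\ b)$ to $R(b,b')$ gives $R(a,b')$. The second conjunct then gives $R(a,b)$, so $Иx.\chi$ holds by (1).

At an initial configuration every name is fresh, so $\phi$ is equivalent there to $\bigvee_z\phi^\dagger$. ∎

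## B Proofs from Section 4

### B.1 Proof of Lemma 13

Fix the value $b$ of $z$. We use induction on $\psi$. Equalities, inequalities, conjunctions and disjunctions are immediate, and recursion variables are covered by the assumption.

**Tests.** By admissibility, a name in $V$ differs from $b$, and it lies in $H$ iff it lies in $D\cup E$. So $\#x$ and $\neg\#x$ are equivalent to their translations.

**Fresh quantifier.** Giving $x$ any value outside $H\cup\{b\}$ preserves admissibility. The induction hypothesis therefore applies to cofinitely many values of $x$.

**Ordinary quantifiers.** Let $\psi=\bigvee_x\chi$. Every value of $x$ in $V\cup D$, or outside $H\cup\{b\}$, preserves admissibility. If $E$ is full and $\lceil\psi\rceil$ holds, some such value satisfies $\lceil\chi\rceil$. By induction it satisfies $\chi$.

Conversely, let $D$ be full and let $a$ be a witness for $\chi$. There are three cases.

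- If $a\in V\cup D$, the second disjunct of $\lceil\psi\rceil$ holds by induction.
- If $a\notin H\cup V$, then every name outside $H\cup V$ is a witness by Lemma 4. The first disjunct holds by induction.
- If $a\in H\setminus(V\cup D)$, then $a\notin\mathrm{supp}(s)$ and $D\ne H$. Hence $|D|=n>r+k$, and $D$ contains a name outside $\mathrm{supp}(s)\cup V$. By Lemma 4 that name is also a witness, and the first case applies to it.

The case of $\bigwedge_x\chi$ is dual, with the roles of $D$ and $E$ exchanged.

**Modalities.** Consider a transition to $(s',H')$ whose label has the set of names $U\subseteq V$. Call a value of $\vec d'$ *legal* if its entries come from $D\cup U\cup\{b\}$ and it satisfies $\mathsf{keep}$. Its set $D'$ of entries other than $b$ can be any set of at most $n$ names with

$$V\cap(D\cup U)\subseteq D'\subseteq D\cup U.$$

Legal values exist because $|V|\le k$. The same holds for $\vec e'$. Any two legal values give an admissible valuation at $(s',H')$, since $H'=H\cup U$ and $b\notin U$.

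If $D$ is full, some legal $D'$ is full at $(s',H')$. Indeed, $\mathrm{supp}(s')\cup(V\cap(D\cup U))$ is a subset of $D\cup U$ with at most $r+k$ elements. It can be extended within $D\cup U$ to size $\min(n,|H'|)$, because either $D=H$ or $|D|=n$. The same holds for $E$.

Suppose that $D$ is full and $\chi$ holds at the successor. Choose a full legal $\vec d'$. By induction, $\lceil\chi\rceil$ holds for every legal $\vec e'$. Conversely, suppose that $E$ is full and the formula under the translated modality holds at the successor, with witness $\vec d'$. Choose a full legal $\vec e'$. By induction, $\chi$ holds. Both implications thus hold at each successor, which proves them for diamonds and boxes.

**Fixpoints.** By tightness, the approximants of the source fixpoint are equivariant. The two implications hold between the initial approximants, which are both empty or both total. They pass to successor stages by the induction hypothesis for the body, and they are preserved by unions and intersections. Hence they hold between the two fixpoints. ∎
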